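# Interleaved Probing: Evaluating Black-Box Predictors without Their Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the excess risk of a black-box predictor can be certified by an evaluator who sees no training example and no true label. The evaluator attaches random labels to $k$ unlabeled covariates. The owner of the data interleaves these probes with the $n$ hidden examples and trains once more. The evaluator then compares the two predictors on the probes.

For binary labels, and for other known response models, we prove that a reweighted loss difference estimates the excess risk plus the margin by which training fits the data better than the truth does. This holds with high probability for every training algorithm and every covariate distribution. For least squares, a variant works with an unknown response law.

With noisy labels and a class of effective dimension $d$, the certificate has expected size $O(d/n+1/k)$ at fixed confidence, which is optimal. Thus about $n/d$ probes give full-sample accuracy. An evaluator who instead reads $s$ training examples cannot improve on $\min\{1,d/s\}$, even with unlimited retraining from scratch. Our analysis uses a hidden-sample coupling, self-normalized concentration, and random linear codes.

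## 1 Introduction

Deep networks and language models are often evaluated by people who did not train them. Their architectures resist complexity calculations, their developers prefer to spend every good label on training, and their training sets are private. An evaluator would still like to know how far the predictor is from the best possible one.

Wild refitting addresses the first two obstacles. It bounds the excess risk by rerunning the training algorithm on perturbed responses (Wainwright, 2025), and Hu and Simchi-Levi (2026) propose carrying out these reruns on small subsamples. The perturbations are built from training residuals, so the third obstacle remains. Hu and Simchi-Levi close their paper by asking for methods that work under partial or indirect access to the data.

These are two different kinds of access. Under *partial access*, the evaluator reads some training examples. Under *indirect access*, which we model by insertion, the evaluator reads nothing but may ask the owner to train with a few additional examples. We show that the second kind is far more powerful.

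**Our Contributions.** We give an evaluator that uses $k$ randomly labeled examples and one rerun by the owner. It has no noise scale to tune, and its guarantees involve no pilot error, covariate density, ambient dimension or Fourier decay.

1. For every training algorithm, the evaluator estimates the excess risk plus the fitting margin (Theorem 1). This gives a random-design certificate whenever training fits the data at least as well as the truth.
2. For least squares over an arbitrary class, the response law may be unknown and heteroskedastic (Theorem 2).
3. With noisy labels, the certificate attains the full-sample rate from about $n/d$ probes (Theorem 3). This number decreases as the model grows.
4. That accuracy is optimal, it requires label noise, and reading cannot match it (Theorems 4 and 5).

For least squares with binary labels, the worst-case size of the best certificate is as follows.

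| Access | Labels | Certificate |
|---|---|---|
| Read $s$ examples, with unlimited refits from scratch | noisy | $\Omega(\min\{1,d/s\})$ |
| Insert probes built from $k$ covariates | noisy | $\Theta(d/n+1/k)$ |
| Insert probes built from $k$ covariates | possibly noiseless | $\Omega(\min\{1,d/k\})$ |

### 1.1 Literature Review

Local and offset Rademacher complexities bound the excess risk of least squares (Bartlett et al., 2005; Liang et al., 2015). Wild refitting computes related quantities through the training algorithm (Wainwright, 2025; Hu and Simchi-Levi, 2025a,b, 2026). Covariance penalties measure the response of a fit to its labels, and our plug-in weights resemble those of Efron (2004) for binary data. Distillation bounds certify a simpler surrogate (Hsu et al., 2021; Bazinet et al., 2026). The data-driven versions of these methods use the training sample.

The closest work is RATT (Garg et al., 2021), which introduced the idea of certifying generalization by adding randomly labeled points to the training set. Its main theorem bounds the total error of a zero-one empirical risk minimizer, using the training error and a deviation term of order $k^{-1/2}$. For general algorithms it needs an assumption on how mislabeled points are fitted. We bound the excess risk, use no statistic of the hidden data, and obtain a $1/k$ remainder. Theorem 1 makes no assumption on the algorithm. The proof of Theorem 2 uses a localized version of RATT's comparison lemma.

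Inserted examples are also used to audit memorization and privacy (Carlini et al., 2019; Steinke et al., 2023). Our coupling adapts the mixture decomposition behind privacy amplification by shuffling (Balle et al., 2019; Feldman et al., 2021). The link between generalization and the effect of adding a correctly labeled point goes back to stability theory (Bousquet and Elisseeff, 2002).

Talwar (2026) studies evaluation on examples that may have been used in training. Gastpar et al. (2023) prove limits on risk estimation using linear classes over finite fields, which also appear in our Theorem 4.

**Paper Structure.** Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 establish validity, Section 6 bounds the size of the certificates, and Section 7 gives the lower bounds. Appendix A collects standard tools, and the remaining appendices contain the proofs.

**Notations.** For $z=(x,y)$, let $\ell_f(z)=(y-f(x))^2$. We write $P\varphi$ for an expectation under $P$, and $P_{\mathcal S}\varphi$ for an average over a sample $\mathcal S$. We set $\|h\|_{\mathcal S}^2=P_{\mathcal S}h^2$ and $\|h\|_\nu^2=\int h^2d\nu$. The positive and negative parts of $a$ are $a_+$ and $a_-$. We assume that all suprema and selections are measurable.

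## 2 Model Setup: Square-Loss Training on Hidden Data

The owner holds $\mathcal D=(z_1,\dots,z_n)$, drawn i.i.d. from a law $P$ on $\mathcal X\times[-1,1]$. The space $\mathcal X$ and the covariate law $\nu$ are arbitrary. Let $f^*(x)=\mathbb E[y\mid x]$.

A training algorithm $\mathtt{Alg}$ maps a sequence of examples to a function $\mathcal X\to[-1,1]$. It may depend on the order of the examples and on an independent random seed. The target is the excess risk of $\breve f=\mathtt{Alg}(\mathcal D)$,
$$\mathcal E(\breve f)=\|\breve f-f^*\|_\nu^2 .$$

The evaluator knows $n$ and has $k\le n$ fresh unlabeled covariates from $\nu$. It labels them independently from a mean-zero law $\pi$ on $[-1,1]$. The resulting *probes* have law $Q=\nu\otimes\pi$.

**Assumption 1.** The density $\rho=dP/dQ$ exists and is at most a known constant $B\ge2$.

**Assumption 2.** We have $\rho(x,y)=\rho_{f^*(x)}(y)$ for a known function $\rho_v(y)\in[0,B]$ that is $L$-Lipschitz in $v\in[-1,1]$.

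**Example.** For labels in $\{-1,1\}$, let $\pi$ be a fair coin. Both assumptions then hold for every $P$, with $\rho_v(y)=1+vy$, $B=2$ and $L=1$. With $\pi$ uniform on $[-1,1]$, they hold for additive noise with a known bounded Lipschitz density. Assumption 1 alone allows any conditional densities with a common bound.

## 3 Algorithm: Interleaved Probing and Refitting

Put $t=n/(n+k)\in[1/2,1]$. Pooling the hidden data with the probes produces the mixture
$$\bar P=tP+(1-t)Q,$$
whose covariate law is $\nu$ and whose regression function is $tf^*$. We therefore compare the refit with $t\breve f$.

**Algorithm 1: Interleaved Probing**

1. The evaluator draws probes $\mathcal S=(\tilde z_1,\dots,\tilde z_k)$ i.i.d. from $Q$.
2. The owner places them at a uniformly random $k$-subset of $n+k$ positions, fills the other positions with $\mathcal D$, and runs $\mathtt{Alg}$. Call the output $\tilde f$.
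3. With $\breve\omega(x,y)=t\rho_{\breve f(x)}(y)+1-t$, the evaluator computes
$$G=P_{\mathcal S}\big[\breve\omega\,(\ell_{t\breve f}-\ell_{\tilde f})\big],\qquad V=\|\tilde f-t\breve f\|_{\mathcal S}^2 .$$
4. The evaluator outputs
$$U=C_0\Big(G_++V+\frac{\log(2/\delta)}k\Big),$$
where $C_0$ depends only on $B$ and $L$.

The *probe gain* $G$ is the decrease in loss on the probes, weighted by how plausible the original model finds each label. For binary labels the weight is $1+ty\breve f(x)$. The *drift* $V$ measures how far the predictions moved.

**Practicality.** The evaluator needs $2k$ predictions, and the owner performs one run. For least squares over a convex class, the fitted values at the probes are unique, so any solver may be used, including a warm start. For linear least squares, stored sufficient statistics are enough. The algorithm may also be a fine-tuning routine whose starting checkpoint was built from data independent of $\mathcal D$. In the worst case, however, the run is a second full training. Theorem 4 shows that refits from scratch cannot replace it.

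## 4 Bounding the Excess Risk $\mathcal E(\breve f)$

**Roadmap.** Subsection 4.1 relates the behavior of the refit on the probes to its behavior on the hidden data. Subsection 4.2 converts this relation into a risk bound.

### 4.1 Comparing the Probes with the Hidden Data

**Lemma 1.** *Under Assumption 1, fix a map $\varphi(f,z)\in[-1,1]$ and write $\varphi=\varphi(\tilde f,\cdot)$. For every algorithm, $\lambda\in(0,1/2]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\big|P_{\mathcal D}\varphi-P_{\mathcal S}(\rho\varphi)\big|\le C\Big(\lambda P_{\mathcal S}\varphi^2+\frac{\log(2/\delta)}{\lambda k}\Big),$$
*where $C$ depends only on $B$.*

No complexity term appears, although $\tilde f$ was trained on both samples. The reason is that $Q$ contains $P/B$ as a component. About $k/B$ probes are therefore exact draws from $P$. The algorithm cannot tell these from the hidden examples, even if it notices that probes are present.

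### 4.2 The Main Guarantee

Define the *fitting margin*
$$\Gamma=P_{\mathcal D\cup\mathcal S}(\ell_{tf^*}-\ell_{\tilde f}).$$
It is the amount by which the refit beats the true regression function on the pooled training set.

**Theorem 1.** *Under Assumptions 1 and 2, for every training algorithm, $\eta\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\big|\,t^2\mathcal E(\breve f)+\Gamma-G\,\big|\le\eta\,\mathcal E(\breve f)+\frac C\eta\Big(V+\frac{\log(2/\delta)}k\Big),$$
*where $C$ depends only on $B$ and $L$. In particular, for a suitable $C_0$, with probability at least $1-\delta$,*
$$\mathcal E(\breve f)\le U+8\Gamma_-.$$

**Proof Sketch of Theorem 1.** Lemma 1 expresses $\Gamma$ as a weighted average over the probes. That average contains $f^*$ twice, in the reference loss and in the weights. Replacing it by $\breve f$ in the reference loss adds $t^2\mathcal E(\breve f)$, because the probes are fresh for $\breve f$. Replacing it in the weights costs only the product of the estimation error and the movement of the predictions. Appendix B gives the proof.

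**Theorem 1 Explanation.** The quantity $t^2\mathcal E(\breve f)+\Gamma$ is an excess test loss minus an excess training loss. It is a random-design counterpart of the optimism in wild refitting. When $\Gamma\ge0$ and $V+1/k$ is of smaller order than this quantity, $G$ estimates it with vanishing relative error.

The condition $\Gamma\ge0$ is the usual basic inequality. It holds for least squares over any class $\mathcal F\ni f^*$ that is *star-shaped*, meaning that $a\mathcal F\subset\mathcal F$ for $a\in[0,1]$. It also holds for any heuristic optimizer that reaches the training loss of the truth.

**Remark.** For least squares over an arbitrary class containing $f^*$, we have $\Gamma\ge P_{\mathcal D\cup\mathcal S}(\ell_{tf^*}-\ell_{f^*})$. This is an average of independent terms bounded by $4(1-t)$, and its mean is $-(1-t)^2\|f^*\|_\nu^2$. By Hoeffding's inequality, $\Gamma_-\le C\big((k/n)^2+\log(2/\delta)/n\big)$ with probability at least $1-\delta$. Dropping star-shapedness therefore adds only a term of order $(k/n)^2$ to the certificate.

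## 5 Evaluating Least Squares with an Unknown Response Law

Without Assumption 2 the weights are unavailable. For exact minimizers we can do without them. The evaluator draws $k$ further probes $\mathcal S'$, keeps them out of training, and computes
$$G^\circ=(P_{\mathcal S}-P_{\mathcal S'})(\ell_{t\breve f}-\ell_{\tilde f}),\qquad V^\circ=V+\|\tilde f-t\breve f\|_{\mathcal S'}^2,$$
$$U^\circ=C_1\Big(G^\circ_++V^\circ+\frac{\log(2/\delta)}k\Big).$$

**Theorem 2.** *Let Assumption 1 hold, and let $\mathtt{Alg}$ minimize the square loss over an arbitrary class $\mathcal F$. For a suitable $C_1$ depending only on $B$, with probability at least $1-\delta$,*
$$\mathcal E(\breve f)\le U^\circ+16\Gamma_-.$$
*The last term vanishes if $\mathcal F$ is star-shaped and contains $f^*$.*

The probes that are exact draws from $P$ display the generalization gap of the hidden data. The remaining probes could hide it only by displaying a negative gap, and exact minimization rules this out up to sampling error. The proof is in Appendix C.

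## 6 Statistical Guarantee on the Size of the Certificates

For a class $\mathcal F$, let $\mathcal H=\{a(f-f'):f,f'\in\mathcal F,\ a\in[0,1]\}$. With independent Rademacher signs $\varepsilon_i$, define the *effective dimension*
$$d_n=\mathbb E\sup_{h\in\mathcal H}\Big\{\sum_{i=1}^n\varepsilon_ih(x_i)-n\|h\|_\nu^2\Big\}.$$
The ratio $d_n/n$ is an offset form of the local Rademacher bound at the full sample size. If $\mathcal F$ lies in a linear space of dimension $p$, then $d_n\le p/4$. The evaluator does not need to know $d_n$.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\rho\ge\kappa>0$. For the statements about $U$, let Assumption 2 hold as well. The constants below depend only on $B$, $L$ and $\kappa$.*

*(a) For every algorithm, with probability at least $1-\delta$,*
$$U\le C\Big(\mathcal E(\breve f)+\Gamma_++\|\tilde f-tf^*\|_{\mathcal D}^2+\frac{\log(2/\delta)}k\Big).$$

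*(b) For least squares over a star-shaped class containing $f^*$,*
$$\mathbb EU,\ \ \mathbb EU^\circ\le C\Big(\frac{d_n}n+\frac{\log(2/\delta)}k\Big).$$

For binary labels, the condition on $\rho$ reads $|f^*|\le1-\kappa$.

The bound contains $d_n/n$ and not $d_n/k$. A class that could interpolate the probes in isolation can still receive a small certificate, because the probes must compete with $n$ hidden examples for its capacity. The proof is in Appendix D.

## 7 Lower Bounds: Reading versus Inserting

In this section, a *problem* consists of a law with binary labels, a star-shaped class containing $f^*$, and an exact least-squares algorithm. An evaluator with output $U\ge0$ is *valid* if $\mathbb P(\mathcal E(\breve f)\le U)\ge0.9$ on every problem. The constants $c$, $C$ and $d_0$ are universal.

A *reading evaluator* receives complete descriptions of $\mathcal F$, $\mathtt{Alg}$ and $\breve f$, so it can perform any refit from scratch. It also receives $s$ training examples, at indices of its choice, and $s$ fresh unlabeled covariates.

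**Theorem 4.** *Let $d_0\le d\le s\le cn$ be integers. For every valid reading evaluator, there is a problem with $|f^*|\le1/2$ and $d_n\le Cd$ on which*
$$\mathbb P\Big(U\ge\frac d{32s}\Big)\ge\frac13 .$$

Take a small target accuracy $\epsilon$ that exceeds a large multiple of $d/n$. Reading requires order $d/\epsilon$ examples, whereas Algorithm 1 requires order $1/\epsilon$ probes.

An *inserting evaluator* receives $k\le n$ fresh unlabeled covariates. It may request any finite number of runs of $\mathtt{Alg}$ on examples of its own design, with or without $\mathcal D$. It observes $\breve f$ and the refits through finitely many adaptively chosen predictions.

**Theorem 5.** *Consider any valid inserting evaluator.*

*(a) If $d_0\le d\le n$, there is a problem with $f^*=0$ and $d_n\le d$ on which $\mathbb EU\ge c(d/n+1/k)$.*

*(b) If $1\le d\le k$, there is a problem with $d_n\le7d$, whose labels are noiseless on part of $\mathcal X$, on which $\mathbb P\big(U\ge d/(2k)\big)\ge1/2$.*

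Part (a) matches Theorem 3, so further refits cannot improve the rate. Part (b) shows that no evaluator can attain that rate without a noise condition. Both theorems are proved in Appendix E.

## 8 Discussion

We have shown that a predictor can be evaluated at the accuracy of its full training set without revealing any of that set to the evaluator. One rerun with about $n/d$ randomly labeled points suffices, while reading requires a constant fraction of the data in the worst case.

Several limitations remain. First, the certificate relies on the basic inequality and on the owner running the protocol honestly, and the evaluator checks neither. Second, the rerun can be expensive for learners that have no cheap update. Third, our constants are not optimized, and we report no experiments. Finally, the constants grow with $B$, so next-token prediction over a large vocabulary would need a better probe distribution than uniform labels.

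## Appendix A: Mathematical Tools

**Lemma A.1 (Bernstein).** *Let $z_1,\dots,z_m$ be i.i.d., $|\varphi|\le1$ and $\lambda\in(0,1]$. With probability at least $1-\delta$,*
$$\Big|\sum_i\varphi(z_i)-m\mathbb E\varphi\Big|\le\lambda m\mathbb E\varphi^2+\frac{\log(2/\delta)}\lambda .$$

This follows from $e^a\le1+a+a^2$ for $|a|\le1$. For $\varphi\ge0$, taking $\lambda=1/2$ shows that each of the empirical and true means is at most twice the other plus $4\log(2/\delta)/m$.

**Lemma A.2 (Hoeffding, 1963).** *If $I$ is a uniform $K$-subset of $\{1,\dots,m\}$, then for all real $a_i$,*
$$\mathbb E\exp\Big(\sum_{i\in I}a_i\Big)\le\Big(\frac1m\sum_{i=1}^me^{a_i}\Big)^K.$$

**Lemma A.3 (Meir and Zhang, 2003).** *If the functions $\phi_i$ are $\Lambda$-Lipschitz, then for any functional $A$,*
$$\mathbb E_\varepsilon\sup_h\Big\{A(h)+\sum_i\varepsilon_i\phi_i(h(x_i))\Big\}\le\mathbb E_\varepsilon\sup_h\Big\{A(h)+\Lambda\sum_i\varepsilon_ih(x_i)\Big\}.$$

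**Lemma A.4 (Diaconis and Freedman, 1980).** *For an urn with $n$ balls of three colors, the color sequences of $s$ draws with and without replacement are within total variation distance $6s/n$.*

**Conventions for Appendices B–D.** Put $r=\log(2/\delta)/k$. The symbol $\lesssim$ hides constants depending on the parameters named in the statement being proved. Each proof intersects a bounded number of events of probability at least $1-\delta$. Rescaling $\delta$ at the end changes only constants.

We use the differences
$$b=t(\breve f-f^*),\qquad\psi=\tilde f-t\breve f,\qquad h=b+\psi=\tilde f-tf^*,$$
and the corresponding loss differences
$$u_0=\ell_{tf^*}-\ell_{t\breve f},\qquad\gamma=\ell_{t\breve f}-\ell_{\tilde f},\qquad u=u_0+\gamma .$$
The first three functions are bounded by $2$ and the last three by $4$. Moreover,
$$|u_0|\le4|b|,\qquad|\gamma|\le4|\psi|,\qquad|u|\le4|h|. \tag{1}$$
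Since $tf^*$ is the regression function of $\bar P$,
$$\bar Pu_0=-\|b\|_\nu^2=-t^2\mathcal E(\breve f),\qquad\bar Pu=-\|h\|_\nu^2 . \tag{2}$$
The probes are independent of $\breve f$, so Lemma A.1 gives
$$\|b\|_{\mathcal S}^2\lesssim\|b\|_\nu^2+r. \tag{3}$$

## Appendix B: Proofs in Section 4

**Proof of Lemma 1.** Given everything in Algorithm 1, draw independent marks $\xi_j\sim\mathrm{Bernoulli}(\rho(\tilde z_j)/B)$. Call a probe *genuine* if $\xi_j=1$ and *fake* otherwise. Unconditionally, the marks are i.i.d. $\mathrm{Bernoulli}(1/B)$. Given the marks, the probes are independent. Genuine probes have law $P$, and fake probes have law
$$R=\frac{BQ-P}{B-1}\le2Q .$$
Put $K=\sum_j\xi_j$, $v=P_{\mathcal S}\varphi^2$ and $m_0=P_{\mathcal D}\varphi$.

*Step 1: the genuine probes are a uniform subsample.* Each position of the pooled sequence has one of three types: hidden, genuine or fake. The vector of types is exchangeable. Given the types, the law of the pooled sequence depends only on which positions are fake.

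Condition on the fake positions, the pooled sequence and the seed. This fixes $\tilde f$ and $K$. By the previous paragraph, the genuine positions are then a uniform $K$-subset of the $n+K$ other positions.

Let $\bar\varphi$ be the mean of $\varphi$ over those $n+K$ positions. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, Lemma A.2 gives, conditionally,
$$\mathbb E\exp\Big(\sum_{\rm genuine}(\pm\lambda\varphi-\lambda^2\varphi^2)\Big)\le(1\pm\lambda\bar\varphi)^K\le e^{\pm\lambda K\bar\varphi}.$$
We also have
$$\sum_{\rm genuine}(\varphi-\bar\varphi)=\frac n{n+K}\sum_{\rm genuine}(\varphi-m_0),$$
and $K\le n$. Markov's inequality therefore yields
$$\frac1k\Big|\sum_{\rm genuine}(\varphi-m_0)\Big|\le2\lambda v+\frac{2r}\lambda . \tag{4}$$

*Step 2: averaging over the marks.* Condition instead on everything in Algorithm 1, so that the marks are independent. Hoeffding's inequality gives
$$\frac1k\Big|\sum_j\Big(\xi_j-\frac{\rho(\tilde z_j)}B\Big)\varphi(\tilde z_j)\Big|\le\lambda v+\frac r\lambda . \tag{5}$$
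Applied unconditionally to $K$, it gives
$$|K/k-1/B|\le\sqrt r. \tag{6}$$

*Step 3: combining the bounds.* Let $\Delta=P_{\mathcal S}(\rho\varphi)-m_0$. Then
$$\frac\Delta B=\frac1k\sum_{\rm genuine}(\varphi-m_0)-\frac1k\sum_j\Big(\xi_j-\frac{\rho(\tilde z_j)}B\Big)\varphi(\tilde z_j)+\Big(\frac Kk-\frac1B\Big)m_0 .$$
Using $|m_0|\le|\Delta|+B\sqrt v$, we obtain
$$|\Delta|\le3B(\lambda v+r/\lambda)+B\sqrt r\,|\Delta|+B^2\sqrt{rv}.$$
If $B\sqrt r\le1/2$, rearrange and use $2\sqrt{rv}\le\lambda v+r/\lambda$. Otherwise $|\Delta|\le B+1\lesssim r$. ∎

**Proof of Theorem 1.** Let $\omega=t\rho+1-t=d\bar P/dQ$. By definition, $\Gamma=tP_{\mathcal D}u+(1-t)P_{\mathcal S}u$. Together with (2), this gives the exact decomposition
$$t^2\mathcal E(\breve f)+\Gamma-G=t\big(P_{\mathcal D}u-P_{\mathcal S}(\rho u)\big)+(P_{\mathcal S}-Q)(\omega u_0)+P_{\mathcal S}\big((\omega-\breve\omega)\gamma\big).$$
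Fix $\lambda\in(0,1/2]$. We bound the three terms in turn.

The function $u$ depends on the data only through $\tilde f$, so Lemma 1 applies to $u/4$. By (1),
$$|P_{\mathcal D}u-P_{\mathcal S}(\rho u)|\lesssim\lambda\big(\|b\|_{\mathcal S}^2+V\big)+r/\lambda .$$

Given $\breve f$, the function $\omega u_0$ is fixed and bounded by $4B$. Lemma A.1 gives
$$|(P_{\mathcal S}-Q)(\omega u_0)|\lesssim\lambda\|b\|_\nu^2+r/\lambda .$$

Assumption 2 gives $|\omega-\breve\omega|\le L|b|$, so
$$\big|P_{\mathcal S}((\omega-\breve\omega)\gamma)\big|\le4LP_{\mathcal S}|b\psi|\le2L\big(\lambda\|b\|_{\mathcal S}^2+V/\lambda\big).$$

By (3), the three bounds sum to at most $C'\big(\lambda\mathcal E(\breve f)+(V+r)/\lambda\big)$, where we may take $C'\ge2$. Choosing $\lambda=\eta/C'$ proves the first claim. For the second, take $\eta=1/8$ and use $t^2\ge1/4$. ∎

## Appendix C: Proofs in Section 5

The following lemma localizes the comparison in Lemma 1 of Garg et al. (2021).

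**Lemma C.1.** *Let $z_1,\dots,z_m$ be i.i.d. from $R$, with $m\le k$. Fix functions $|\varphi_f|\le1$ indexed by $\mathcal F$, a bounded functional $\Pi$, and $\lambda\in(0,1]$. With probability at least $1-\delta$, every maximizer $f$ of $\sum_i\varphi_f(z_i)-\Pi(f)$ satisfies*
$$\sum_i\varphi_f(z_i)-mR\varphi_f\ge-4\lambda kR\varphi_f^2-\frac{3+\log(2/\delta)}\lambda .$$

**Proof.** For $j\ge0$, let $\mathcal F_j=\{f:\lambda^2kR\varphi_f^2\le2^j\}$. In each nonempty $\mathcal F_j$, fix a function $f_j$ that maximizes $mR\varphi_f-\Pi(f)$ to within $1$.

Apply Lemma A.1 to $f_j$ with failure probability $\delta e^{-j-1}$. Since $j+1\le2^j$, with probability at least $1-\delta$ we have, for all $j$,
$$\sum_i\varphi_{f_j}(z_i)\ge mR\varphi_{f_j}-a_j,\qquad a_j=\frac{2^{j+1}+\log(2/\delta)}\lambda .$$
For a maximizer $f$, take the least $j$ with $f\in\mathcal F_j$. Then
$$\sum_i\varphi_f(z_i)-\Pi(f)\ge\sum_i\varphi_{f_j}(z_i)-\Pi(f_j)\ge mR\varphi_f-\Pi(f)-1-a_j .$$
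Minimality of $j$ gives $2^j\le1+2\lambda^2kR\varphi_f^2$, which proves the claim. ∎

**Proof of Theorem 2.** We may assume $r\le1$, because $\mathcal E(\breve f)\le4$. The sample $\mathcal S'$ is independent of $(\breve f,\tilde f)$, so Lemma A.1 gives $\|\psi\|_\nu^2\lesssim V^\circ+r$. With (3), it follows that
$$\|h\|_{\mathcal S}^2+\|h\|_\nu^2\lesssim\|b\|_\nu^2+V^\circ+r. \tag{7}$$

Fix $\lambda\in(0,1/2]$, and put
$$\zeta=\lambda\big(\|b\|_\nu^2+V^\circ\big)+r/\lambda,\qquad A_{\mathcal D}=(P_{\mathcal D}-P)u,\qquad A_{\mathcal S}=(P_{\mathcal S}-Q)u .$$
By (2),
$$\|h\|_\nu^2+\Gamma=tA_{\mathcal D}+(1-t)A_{\mathcal S}. \tag{8}$$

Use the marks from Lemma 1. Since $Q=P/B+(1-1/B)R$,
$$A_{\mathcal S}-\frac{A_{\mathcal D}}B=\frac1k\sum_{\rm genuine}(u-P_{\mathcal D}u)+\frac1k\sum_{\rm fake}(u-Ru)+\Big(\frac Kk-\frac1B\Big)(P_{\mathcal D}u-Ru).$$
Each term on the right is at least $-C\zeta$:

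- For the first term, apply (4) to $u/4$ and use (7).
- For the second, condition on $\mathcal D$, the marks and the genuine probes. The fake probes are then i.i.d. from $R$, and the loss on all other examples is a fixed functional of $f$. Apply Lemma C.1 with $\varphi_f=(\ell_{tf^*}-\ell_f)/4$, and use $Ru^2\le32\|h\|_\nu^2$ and (7).
- For the third, $|Ru|\le8\|h\|_\nu$, and Lemma 1 with parameter $1/2$ gives $|P_{\mathcal D}u|\lesssim\|h\|_{\mathcal S}+r$. By (6), the term has absolute value $\lesssim\sqrt r\,(\|h\|_{\mathcal S}+\|h\|_\nu+r)\lesssim\zeta$.

Hence $A_{\mathcal D}\le BA_{\mathcal S}+C\zeta$. Next,
$$A_{\mathcal S}-G^\circ=(P_{\mathcal S'}-Q)\gamma+(P_{\mathcal S}-Q)u_0 . \tag{9}$$
In each term of (9), the sample is independent of the function. Lemma A.1 therefore bounds both by $C\zeta$.

Substituting in (8) gives $\|h\|_\nu^2\le BG_+^\circ+\Gamma_-+C\zeta$. Consequently,
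$$\|b\|_\nu^2\le2\|h\|_\nu^2+2\|\psi\|_\nu^2\le2BG_+^\circ+2\Gamma_-+C'\lambda\|b\|_\nu^2+C'(V^\circ+r/\lambda).$$
Choose $\lambda=1/(2C')$, rearrange, and use $\mathcal E(\breve f)\le4\|b\|_\nu^2$. ∎

## Appendix D: Proofs in Section 6

**Proof of Theorem 3(a).** Apply Lemma 1 to $\varphi=h^2/4\in[0,1]$. Since $\rho\ge\kappa$ and $\varphi^2\le\varphi$,
$$\kappa P_{\mathcal S}\varphi\le P_{\mathcal D}\varphi+C\lambda P_{\mathcal S}\varphi+Cr/\lambda .$$
Taking $\lambda$ to be a small multiple of $\kappa$ gives
$$\|h\|_{\mathcal S}^2\lesssim\|h\|_{\mathcal D}^2+r. \tag{10}$$
With (3), this yields $V\lesssim\|h\|_{\mathcal D}^2+\mathcal E(\breve f)+r$. Theorem 1 with $\eta=1$ gives $G_+\lesssim\mathcal E(\breve f)+\Gamma_++V+r$. These two bounds prove the claim. ∎

**Proof of Theorem 3(b).** We first record a uniform bound. Let $\phi(z,\cdot)$ be $\Lambda$-Lipschitz on $[-2,2]$ and vanish at zero, with $\Lambda\ge1$. Take $m\le n$ i.i.d. examples with covariate law $\nu$, and put
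$$Z_\phi=\sup_{g\in\mathcal H}\Big\{\frac1n\sum_{i=1}^m\big[\phi(z_i,g(x_i))-\mathbb E\phi(z,g(x))\big]-\frac{\|g\|_\nu^2}4\Big\}\ge0 .$$
Symmetrize, apply Lemma A.3, and add $n-m$ independent mean-zero terms by Jensen's inequality. This gives
$$n\,\mathbb EZ_\phi\le2\,\mathbb E\sup_{g\in\mathcal H}\Big\{\Lambda\sum_{i=1}^n\varepsilon_ig(x_i)-\frac n8\|g\|_\nu^2\Big\}\le16\Lambda^2d_n .$$
The last step uses $g/(8\Lambda)\in\mathcal H$.

Let $Z$ be the sum of the variables $Z_\phi$ for the following choices of $\phi(z,a)$:

- $2(y-f^*(x))a-a^2$ on $\mathcal D$;
- $2(y-tf^*(x))a-a^2$ on $\mathcal D$, and the same function on $\mathcal S$;
- $a^2$ on $\mathcal D$;
- $\big(2(y-tf^*(x))a-a^2\big)/\rho(z)$ on $\mathcal D$.

Then $\mathbb EZ\lesssim d_n/n$. Both $\breve f-f^*$ and $h$ belong to $\mathcal H$. The basic inequality for $\breve f$ gives
$$\mathcal E(\breve f)\le(P_{\mathcal D}-P)(\ell_{f^*}-\ell_{\breve f})\le\mathcal E(\breve f)/4+Z .$$
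Since $1-t=tk/n$, identity (8) gives $\|h\|_\nu^2+\Gamma\le\|h\|_\nu^2/2+Z$, and here $\Gamma\ge0$. Also $\|h\|_{\mathcal D}^2\le\frac54\|h\|_\nu^2+Z$. Therefore
$$\mathcal E(\breve f)+\Gamma+\|h\|_\nu^2+\|h\|_{\mathcal D}^2\lesssim Z .$$
By the proof of part (a), $G_++V\lesssim Z+r$.

For $U^\circ$, (3), (10) and Lemma A.1 give $V^\circ\lesssim Z+r$. Apply Lemma 1 to $\kappa u/(4\rho)$, and use $P(u/\rho)=Qu$, to obtain
$$A_{\mathcal S}\le(P_{\mathcal D}-P)(u/\rho)+C\big(\|h\|_{\mathcal S}^2+r\big)\lesssim Z+r .$$
Then (9) and Lemma A.1 give $G^\circ_+\lesssim Z+r$.

These bounds hold at every confidence level, and $G,V,G^\circ,V^\circ,Z$ do not depend on that level. Integrating the tails bounds $\mathbb E(G_++V)$ and $\mathbb E(G_+^\circ+V^\circ)$ by $C(d_n/n+1/k)$. ∎

## Appendix E: Proofs in Section 7

### E.1 Proof of Theorem 4

We construct two worlds with the same class and algorithm. In the first, training recovers a true signal. In the second, it fits pure noise to the same degree.

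**Step 1: construction.** Put $p=d/(8s)$ and $\mu=np\ge d/(8c)$. By taking $c$ small and $d_0$ large, we can make $d$ and $\mu/d$ exceed any fixed constants.

Let $m=\lceil\mu\rceil$ and $a_0=\mu/2+30\sqrt\mu$. Let $\beta$ be the probability that a sum of $m$ fair signs is at least $a_0$. Choose the integer $D$ with
$$100\le2^D\beta<200 .$$
Hoeffding's inequality gives $\beta\le e^{-\mu/10}$, so $D\ge d$.

Let $\mathcal X=\mathbb F_2^D\cup\{*\}$, and call the points of $\mathbb F_2^D$ *active*. Set $\chi_\theta(x)=(-1)^{\langle\theta,x\rangle}$ at active points and $\chi_\theta(*)=0$. The class is
$$\mathcal F=\{a\chi_\theta:0\le a\le1/2,\ \theta\in\mathbb F_2^D\}.$$

Let $n'$ be the number of active training examples, and put
$$M_\theta=\sum_iy_i\chi_\theta(x_i),\qquad M=\max_\theta M_\theta .$$
The algorithm picks a uniformly random maximizer $\hat\theta$. It outputs $\hat a\chi_{\hat\theta}$, where $\hat a$ is $M/n'$ clipped to $[0,1/2]$, or zero if $n'=0$. This is exact least squares.

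In both worlds, a covariate is active with probability $p$.

- In *world A*, draw a uniform $d$-dimensional subspace $W$ and a uniform $\theta^*$. Active covariates are uniform on $W$, and $f^*=\chi_{\theta^*}/2$.
- In *world B*, active covariates are uniform on $\mathbb F_2^D$, and $f^*=0$.

In world A the characters have $2^d$ distinct restrictions to $W$. These are orthogonal in $L^2(\nu)$ and have squared norm $p$. Every element of $\mathcal H$ lies in the span of at most two of them. Maximizing over that span, and applying the sub-Gaussian maximal inequality given the covariates, we get
$$d_n\le\frac1{2\mu}\,\mathbb E\max_\theta\Big(\sum_i\varepsilon_i\chi_\theta(x_i)\Big)^2\le Cd .$$

**Step 2: a common event.** Define
$$E=\big\{|n'-\mu|\le10\sqrt\mu,\quad0\le M-n'/2\le100\sqrt\mu\big\}.$$
On $E$ we have $\hat a=1/2$. By Chebyshev's inequality, the first condition has probability at least $0.99$ in both worlds.

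In world A, $M_{\theta^*}-n'/2$ is a sum of independent centered terms bounded by $3/2$, with total variance $3\mu/4$. By the Berry–Esseen theorem, it lies in $[0,100\sqrt\mu]$ with probability at least $0.49$. Every character with a different restriction to $W$ has $\mathbb EM_\theta=0$, and Lemma A.1 with $\lambda=1/8$ gives $\mathbb P(M_\theta>\mu/4)\le2e^{-\mu/64}$. A union bound over $2^d$ restrictions gives $\mathbb P_A(E)\ge0.45$.

In world B, extend the active examples to an infinite i.i.d. sequence. Let $M(j)$ be the maximum computed from the first $j$ of them. As $\theta$ varies, the vectors $(y_i\chi_\theta(x_i))_{i\le m}$ are uniform and pairwise independent. Chebyshev's inequality gives
$$\mathbb P(M(m)<a_0)\le(2^D\beta)^{-1}\le0.01 .$$
Above $a_0\ge m/2$, consecutive binomial probabilities decrease by a factor of at least three. Hence
$$\mathbb P(M(m)\ge a_0+20)\le3^{-10}2^D\beta<0.01 .$$
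Since $|M(n')-M(m)|\le|n'-m|$, we conclude that $\mathbb P_B(E)\ge0.97$.

**Step 3: the evaluator's view.** The training examples are exchangeable given $\breve f$, so we may assume that the evaluator reads the first $s$.

Put $e_i=y_i\chi_{\hat\theta}(x_i)\in\{-1,0,1\}$. The vector $e$ is exchangeable, and its counts determine $E$. On $E$, its empirical frequencies differ from
$$q=(p/4,\ 1-p,\ 3p/4)$$
by $O(\sqrt\mu/n)$ in each coordinate. Their $\chi^2$ divergence from $q$ is therefore $O(1/n)$. By Lemma A.4 and Pinsker's inequality, in either world the law of $(e_1,\dots,e_s)$ given $E$ is within total variation distance $O(\sqrt{s/n})$ of $q^{\otimes s}$.

Let $I$ be the event that the active covariates among the $2s$ visible ones are linearly independent. Their number is binomial with mean $d/4$, and they are uniform in a space of dimension at least $d$. In either world,
$$\mathbb P(I^c)\le e^{-d/12}+2^{-d/2}.$$

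The joint law in each world, averaged over $(W,\theta^*)$ in world A, is invariant under two kinds of transformation:

1. For $T\in\mathrm{GL}_D(\mathbb F_2)$, replace each active $x$ by $Tx$ and $\hat\theta$ by $T^{-\top}\hat\theta$.
2. For $\tau\in\mathbb F_2^D$, replace each active label $y_i$ by $y_i\chi_\tau(x_i)$ and $\hat\theta$ by $\hat\theta+\tau$.

Both preserve $e$, the pattern of active covariates, and $I$. Together they act transitively on pairs consisting of a parameter and a linearly independent tuple of a given length. So, given $e$, the pattern and $I$, the pair formed by $\hat\theta$ and the visible active covariates is uniform in both worlds.

The visible active labels are determined by $y_i=e_i\chi_{\hat\theta}(x_i)$. The labels at $*$ and the activity of the fresh covariates are independent of $e$ and have the same law in both worlds. Thus, given $E$, the two views are within total variation distance
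$$O\big(\sqrt{s/n}+e^{-d/12}+2^{-d/2}\big)\le0.1 .$$

**Step 4: conclusion.** In world B, $\mathcal E(\breve f)=p/4$ on $E$. Validity implies $\mathbb P_B(U<p/4\mid E)\le0.1/0.97<0.11$. Therefore
$$\mathbb P_A(U\ge p/4)\ge0.45\,(1-0.11-0.1)>1/3 .$$
Some fixed pair $(W,\theta^*)$ satisfies this inequality, and $p/4=d/(32s)$. ∎

### E.2 Proof of Theorem 5

Let $T$ consist of $100n^3$ independent uniform points of $[0,1]$, and put
$$\nu_p=(1-p)\,\mathrm{Unif}[0,1]+p\,\mathrm{Unif}(T).$$
Labels outside $T$ are fair coins. Consider the rule that outputs the mean label at each point of $T$ present in its input, the value $1$ on the rest of $T$, and $0$ outside $T$. It is a least-squares algorithm for the class of all $[-1,1]$-valued functions supported on $T$.

The *bad problem* uses this class, this rule, the law $\nu_p$ and $f^*=-\mathbf 1_T$. At least half of $T$ is absent from $\mathcal D$, so $\mathcal E(\breve f)\ge2p$. A valid evaluator therefore outputs $U\ge2p$ with probability at least $0.9$.

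We will use the following observation. Suppose that the evaluator's covariates do not occur in $\mathcal D$. Imagine answering its requests as though $T$ contained only the points of $T$ among those covariates. This run involves finitely many points, chosen independently of the rest of $T$, so it almost surely avoids the rest of $T$. It therefore coincides with the actual run.

**Part (a).** Take $p=1/(4k)$. With probability at least $3/4$, all $k$ covariates come from the uniform component of $\nu_p$. Every observed prediction is then zero, as in the problem with $\mathcal F=\{0\}$, uniform covariates and fair labels. On that problem $d_n=0$, and
$$\mathbb P\big(U\ge1/(2k)\big)\ge0.9-0.25 .$$

For the term $d/n$, take $\nu$ uniform on $d$ points, $\mathcal F=[-1,1]^d$ and fair labels. Let least squares predict $1$ at unobserved points. At least half of the points are observed at most $2n/d$ times. Given the covariates, the Paley–Zygmund inequality shows that each of these independently has squared error at least $d/(4n)$ with probability at least $1/12$. For $d\ge d_0$, it follows that $\mathcal E(\breve f)\ge d/(192n)$ with probability at least $0.9$. So $U\ge d/(192n)$ with probability at least $0.8$, while $d_n\le d/4$.

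One of these two problems proves (a).

**Part (b).** Take $p=d/(4k)$. The *good problem* has covariate law $\nu_p$ and $f^*=\mathbf 1_T$. Its class consists of the $[-1,1]$-valued functions supported on $T$ that equal a constant in $[0,1]$ at all but at most $d$ points of $T$. Its algorithm follows the rule above whenever the rule's output lies in this class, and otherwise returns any least-squares solution.

Use the same covariates in the good and bad problems. With probability at least $3/4-1/100$, at most $d$ of the evaluator's covariates lie in $T$ and none occurs in $\mathcal D$. In that case the good algorithm always follows the rule, and the two runs coincide. Hence, for some $T$, the good problem has
$$\mathbb P\big(U\ge d/(2k)\big)\ge0.9-0.26>1/2 .$$

It remains to bound $d_n$. Every $h\in\mathcal H$ vanishes outside $T$ and equals some constant $a\in[-1,1]$ at all but at most $2d$ points of $T$. Thus $\|h\|_\nu^2\ge a^2p/2$. Put $X=\sum_i\varepsilon_i\mathbf 1_T(x_i)$. If the training covariates are distinct, then
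$$\sum_i\varepsilon_ih(x_i)-n\|h\|_\nu^2\le aX+6d-\frac{npa^2}2\le\frac{X^2}{2np}+6d .$$
A repeated covariate occurs with probability at most $1/(100n)$, and the left side is always at most $2n$. Since $\mathbb EX^2=np$, we obtain $d_n\le6d+1\le7d$. ∎
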